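# Convergence of COMPOT without Support or Rank Assumptions: Linear Rates for Every Weight Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

COMPOT compresses a weight matrix by alternating hard thresholding with orthogonal Procrustes updates, in coordinates whitened by a calibration Gram matrix. Its convergence theorem assumes that the supports eventually freeze and that the Procrustes matrices stay uniformly nonsingular, and it gives no rate. We analyze the same iteration without these assumptions. For **every** weight matrix, every Gram matrix outside an algebraic hypersurface, and every initialization, the sparse codes converge linearly under ordinary tie-breaking. The dictionary converges linearly up to directions that the exact updates leave undetermined. For every instance, with no exceptional set, the codes have finite length up to signed permutations within columns. The length bound is explicit and depends only on the dimensions and the norm of the whitened weights. This second result contains the original theorem. Examples show that the exceptional set for the rate, the tie rule, the undetermined directions and an exponential length constant are all necessary.

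## 1 Introduction

Orthogonal dictionary learning approximates a matrix by an orthonormal frame times a column-sparse code. Each factor has a closed-form optimal update when the other is fixed. Makhov et al. [1] built the transformer compression method COMPOT on this alternation, and the default solver of its successor MORS [2] is the same iteration applied to column-rescaled weights.

Both updates are discontinuous. Theorem A.8 of [1] proves finite length and convergence to a critical point under Assumption A.4, which requires two things from some iteration on:

- **(S)** the selected support is constant;
- **(R)** the smallest singular value of the Procrustes matrix is bounded away from zero.

Both conditions concern the tail of the trajectory being analyzed. Condition (R) fails whenever one atom stays unused.

This paper strengthens that theorem. **First**, we bound the sum of the square roots of the objective decrements, explicitly and uniformly over all data and all starting points. It follows that (R) alone gives finite length of the dictionaries, that (S) alone gives finite length of the codes, and that the sorted coefficient magnitudes always have finite length.

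**Second**, we prove linear convergence with neither (S) nor (R), for every weight matrix and almost every calibration. The weights may be quantized, rank-deficient or contain repeated columns. Only the Gram matrix is generic, and changing it preserves every linear dependence among the weight columns.

**Third**, we construct examples showing which qualifications are unavoidable. In particular, the statement of [1, Theorem A.8] is false for arbitrary starts and arbitrary choices of minimizers if its assumption is simply deleted.

## 2 Related Work

### 2.1 Alternating Minimization for Orthogonal Dictionaries

The alternation appears with an $\ell_0$ penalty in [3]. Bao, Ji and Shen [4] prove subsequential convergence for such a scheme and add proximal terms to obtain convergence of the whole sequence. Ravishankar and Bresler [5] prove convergence to the set of local minimizers of a regularized transform model. Linear rates are known near a planted dictionary [6, 7]. The analysis in [2] covers objective values and fixed points. The closest result to ours is [1, Theorem A.8].

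### 2.2 Polar Iterations and Generic Rates

Eliminating the code gives a generalized power method [8]. A recent convergence theorem for polar ascent assumes full rank at all cluster points [9]. For alternating projections, Noll [10] obtains convergence of one of the two sequences under a regularity condition on the sets.

Liu, Wu and So [11] establish the Łojasiewicz exponent $1/2$ for $\mathrm{Tr}(D^\top ADB)$ on the Stiefel manifold. In our problem each atom has its own matrix $A_i$, and that exponent can fail. Hu and Ye [12] prove a linear rate for a proximally corrected polar method on generic tensors. Their argument, like the general theory in [13], perturbs enough parameters to make critical points nondegenerate. Here the weights are fixed and the critical points need not be isolated.

### 2.3 Tools from Real Algebraic Geometry

D'Acunto and Kurdyka [14] bound the length of gradient trajectories by counting intersections of an auxiliary curve with hyperplanes. Josz [15] gives uniform length bounds for small-step gradient descent. Lemma A.2 adapts the counting idea of [14] to steps of arbitrary size.

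Lemma A.3 is a form of generic Thom regularity, proved by a standard argument from stratification theory [16, 17]. We use it to obtain an error bound on a Lagrange multiplier, in the spirit of noncritical multipliers [18]. The lower bound borrows the recursion behind Nesterov's Chebyshev–Rosenbrock function [19].

## 3 Method

### 3.1 Problem Setup

Fix integers $1\le s\le k\le m$, weights $W\in\mathbb R^{m\times n}$ and a Gram matrix $G=LL^\top\succ0$. Write $Y=L^\top W$ for the whitened weights and $\|\cdot\|$ for the Frobenius norm. COMPOT minimizes
$$\Phi(D,S)=\tfrac12\|Y-DS\|^2$$
over $D\in\mathrm{St}=\{D\in\mathbb R^{m\times k}:D^\top D=I\}$ and codes $S\in\mathbb R^{k\times n}$ with at most $s$ nonzeros per column. As in [1], a feasible pair is *critical* if zero is a limiting subgradient of $\Phi$ plus the indicators of the two constraints.

A *pattern* $\Omega$ selects $s$ positions in each column of a $k\times n$ matrix, and $P_\Omega$ zeroes the other entries. A *run* starts at any $D_0\in\mathrm{St}$ and sets
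$$S_t=P_{\Omega_t}(D_t^\top Y),\qquad M_t=YS_t^\top,\qquad D_{t+1}\in\operatorname*{arg\,max}_{D\in\mathrm{St}}\langle D,M_t\rangle ,$$
where $\Omega_t$ selects $s$ entries of largest magnitude in each column of $D_t^\top Y$. Any maximizer may be used. Our $S_t$ is $S^{(t+1)}$ in [1].

The decrement is $\delta_t=\Phi(D_t,S_t)-\Phi(D_{t+1},S_{t+1})\ge 0$. The compressed weights are $\widehat W_t=L^{-\top}D_tS_t$.

### 3.2 Preliminaries: Ties and Undetermined Directions

**Sorted codes.** Let $c_t\in\mathbb R^{s\times n}$ list, column by column, the magnitudes of the selected entries of $S_t$ in decreasing order.

**Consistent ties.** A run is *consistent* if it never exchanges two entries that are tied both before and after the step. Precisely, suppose $(i,j)\in\Omega_t\setminus\Omega_{t+1}$ and $(i',j)\in\Omega_{t+1}\setminus\Omega_t$. Then these two positions must carry different magnitudes in at least one of $D_t^\top Y$ and $D_{t+1}^\top Y$.

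Breaking ties by lowest index always gives a consistent run, and so does preferring the previously selected entries. Consistency is therefore a matter of implementation.

**Undetermined directions.** For a code $S$, define the linear space
$$\mathcal U(S)=\{\Delta\in\mathbb R^{m\times k}:\ \Delta SY^\top=0,\ \ P_{\operatorname{supp}S}(\Delta^\top Y)=0\}.$$
Two dictionaries that differ by an element of $\mathcal U(S)$ have the same value of $\Phi(\cdot,S)$ and produce the same coefficients on $\operatorname{supp}S$.

### 3.3 Convergence Guarantees

**Theorem 1 (every instance).** *Let $K=4(mk+2)\,6^{mk}\binom ks^{n}$. For every $W$, every $G\succ0$ and every run, the following hold.*

*(a) We have*
$$\sum_t\sqrt{\delta_t}\le K\|Y\|,\qquad \sum_t\|c_{t+1}-c_t\|\le2K\|Y\|.$$
*Hence $(S_t)$ has finitely many cluster points, which differ only by signed permutations within columns.*

*(b) We have*
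$$\sum_t\sigma_{\min}(M_t)^{1/2}\,\|D_{t+1}-D_t\|\le\sqrt2K\|Y\|,\qquad \sum_{t:\ \Omega_{t+1}=\Omega_t}\|S_{t+1}-S_t\|\le\sqrt2K\|Y\|.$$

*(c) Every cluster point of $(D_t,S_t)$ minimizes $\Phi$ globally in each block separately, and is critical.*

Under (S) and (R), parts (b) and (c) give [1, Theorem A.8], now with an explicit bound on the length.

**Theorem 2 (every weight matrix, almost every calibration).** *For every $W$ there is a nonzero polynomial $p_W$ on the symmetric $m\times m$ matrices with the following property. If $G\succ0$ and $p_W(G)\ne0$, there are $\rho\in(0,1)$ and $C<\infty$, independent of the run, such that every consistent run satisfies (a)–(d).*

*(a) The objective gap $\Phi(D_t,S_t)-\lim_\tau\Phi(D_\tau,S_\tau)$ is $O(\rho^{2t})$. For every $\varepsilon>0$, at most $C\log(2+1/\varepsilon)$ iterations have $\delta_t\ge\varepsilon$.*

*(b) The codes converge to some $S^\star$, with $\|S_t-S^\star\|=O(\rho^t)$ and $\sum_t\|S_{t+1}-S_t\|\le C$.*

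*(c) For any cluster point $D^\star$ of $(D_t)$, the pair $(D^\star,S^\star)$ is critical and*
$$\operatorname{dist}\big(D_t,\ D^\star+\mathcal U(S^\star)\big)=O(\rho^t).$$
*In particular, $\|D_t-D^\star\|=O(\rho^t)$ if $\limsup_t\sigma_{\min}(M_t)>0$. The same is true if, for each atom, the columns of $W$ that use it in $S^\star$ span $\mathbb R^m$.*

*(d) If $W$ has full column rank, then $\widehat W_t$ converges at rate $O(\rho^t)$.*

*Moreover, for every $G\succ0$ and all $W$ outside a proper algebraic set, (a)–(c) hold and $\widehat W_t$ converges at rate $O(\rho^t)$, whatever the shape of $W$.*

The constants hidden in $O(\cdot)$ may depend on the run. For any given $W$ and $G$, the condition on $p_W$ holds almost surely after an arbitrarily small random perturbation of $G$ that has a density. Since $W$ is arbitrary, the theorem also covers the default solver of [2] for every choice of its diagonal output weights.

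## 4 Ablation Study

We remove the qualifications one at a time and exhibit the resulting failure.

**Tie rule and undetermined directions.** Let $m=n=k=2$, $s=1$ and $W=[w,w]$ with $w\neq0$. For any $G$, a rotation and a scaling give $Y=[e_1,e_1]$. Put
$$D_\pm=\frac1{\sqrt2}\begin{pmatrix}1&1\\ \pm1&\mp1\end{pmatrix},\qquad S=\frac1{\sqrt2}\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad S'=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Both codes are optimal for both dictionaries. Both give $M=[e_1,e_1]/\sqrt2$, for which both dictionaries are optimal.

Alternating $S$ and $S'$ gives divergent codes. So the permutations in Theorem 1 and the tie rule in Theorem 2 are needed.

Keeping $S$ and alternating $D_\pm$ gives a consistent run in which $D_t$ and $\widehat W_t$ diverge. So the space $\mathcal U(S^\star)$ in (c), and some condition on $W$ in (d), are needed.

**Exceptional calibrations.** Let $m=3$, $k=2$, $s=1$, $G=I$ and
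$$W=2^{-1/2}[\,e_1+e_3,\ e_1-e_3,\ e_2+e_3,\ e_2-e_3\,].$$
For $0<\omega\le1/2$ put $\alpha=\cos^2(\omega/2)$, $\beta=-\sin^2(\omega/2)$ and $\gamma=2^{-1/2}\sin\omega$. Let $D(\omega)\in\mathrm{St}$ have columns $(\alpha,\beta,\gamma)$ and $(\beta,\alpha,\gamma)$.

Since $\alpha-\gamma>|\beta|+\gamma$, the first two weight columns select atom 1 and the last two select atom 2. Thus $M$ has columns $(\alpha,0,\gamma)$ and $(0,\alpha,\gamma)$. Its right singular vectors are $(1,\pm1)/\sqrt2$, and $\sigma_{\min}(M)=\alpha>0.9$. Its polar factor is $D(\omega')$, where
$$\tan\omega'=\sqrt2\,\gamma/\alpha=2\tan(\omega/2).$$
Hence $0<\omega'<\omega$ and $\omega'=\omega-\omega^3/4+O(\omega^5)$, so $\omega_t\sim\sqrt{2/t}$. The nonzero code entries are $(\alpha\pm\gamma)/\sqrt2$, which gives $\|S_t-S^\star\|\asymp t^{-1/2}$. The linear rate therefore fails for some $G$, even when (S) and (R) hold.

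**Size of the constant.** No polynomial in the dimensions can replace $K$.

**Proposition 3 (exponentially long runs).** *For every $q\ge2$ there is an instance with $s=1$, $k=2q+1$, $m=8q+1$, $n=5q+3$ and $\|Y\|^2\le n$ that has a run with $\sum_t\sqrt{\delta_t}\ge2^q/320$.*

## 5 Limitations and Conclusions

For every weight matrix, a generic calibration makes the unmodified COMPOT iteration converge linearly from any start, up to the ambiguity inherent in its updates. For every instance, a uniform length bound holds and contains the earlier conditional theorem.

Some questions are not settled here.

- For exceptional $G$, we do not prove that a consistent run stops permuting its codes. This is a discrete relative of the non-oscillation problem, whose recent solution [20] concerns gradient flows.
- We do not decide whether some particular choice of polar factor always makes $D_t$ converge along $\mathcal U(S^\star)$.
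- The factor $\rho$ is not explicit, and the limits need not be global minimizers.

## A Appendix

### A.1 General Setup

For a pattern $\Omega$, define
$$S_\Omega(D)=P_\Omega(D^\top Y),\qquad f_\Omega=\tfrac12\|S_\Omega\|^2,\qquad M_\Omega=YS_\Omega^\top=\nabla f_\Omega,\qquad N_\Omega=M_\Omega D^\top .$$
Let $d_i$ and $y_j$ be the columns of $D$ and $Y$, and put $A_i=\sum_{j:(i,j)\in\Omega}y_jy_j^\top$. Then $M_\Omega$ has columns $A_id_i$, and
$$2f_\Omega=\sum_id_i^\top A_id_i=\operatorname{Tr}N_\Omega .$$
On $\mathrm{St}$ we have $\Phi(D,S_\Omega(D))=\frac12\|Y\|^2-f_\Omega(D)$.

Let $r_\Omega(D)$ be the norm of the Riemannian gradient of $f_\Omega$. The normal space of $\mathrm{St}$ at $D$ is $\{D\Lambda:\Lambda=\Lambda^\top\}$, so
$$r_\Omega(D)^2=\min_{\Lambda=\Lambda^\top}\|M_\Omega-D\Lambda\|^2=\|M_\Omega\|^2-\|\operatorname{sym}(D^\top M_\Omega)\|^2. \tag{1}$$

Along a run, $f_t$, $r_t$ and $N_t$ denote the values at $(\Omega_t,D_t)$. Thus $\delta_t=f_{t+1}-f_t$. Put $\Delta_t=D_{t+1}-D_t$.

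By scaling we assume $\|Y\|=1$, except in Proposition A.4 and Section A.4. Then $0\le f_\Omega\le1/2$.

We use the following standard facts about semialgebraic sets [21]: the Tarski–Seidenberg theorem, semialgebraic choice, and finiteness of the set of critical values of a smooth semialgebraic function. Also, a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. Two further results are needed.

**Bézout's inequality.** The number of nonsingular solutions of a square polynomial system is at most the product of the degrees.

**Puiseux's theorem with parameters [16].** Let $U\subset\mathbb R^p$ be an open ball and let $z:U\times(0,1)\to\mathbb R^d$ be bounded and semialgebraic. Then there are an open ball $U'\subset U$, a number $\tau_0>0$ and an integer $q\ge1$ such that $z(a,\tau^q)$ extends analytically from $U'\times(0,\tau_0)$ to $U'\times(-\tau_0,\tau_0)$.

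### A.2 Convergence Analysis for Every Instance

**Lemma A.1 (one-step estimates).** *Let $H_t=(M_t^\top M_t)^{1/2}$ and $g_t=f_{t+1}-f_{\Omega_t}(D_{t+1})\ge0$. Then*
$$\delta_t=\tfrac12\|\Delta_tH_t^{1/2}\|^2+\tfrac12\|P_{\Omega_t}(\Delta_t^\top Y)\|^2+g_t, \tag{2}$$
*and*
$$r_t\le\sqrt{2\delta_t},\qquad \|c_{t+1}-c_t\|\le2\sqrt{\delta_t},\qquad \|M_{t+1}-M_t\|\le\|N_{t+1}-N_t\|+\sqrt{2\delta_t}. \tag{3}$$

**Proof.** A maximizer of $\langle D,M_t\rangle$ sends each right singular vector of $M_t$ with positive singular value to its left singular vector. Hence $M_t=D_{t+1}H_t$ at any rank. This gives the usual polar identity
$$\langle M_t,\Delta_t\rangle=\operatorname{Tr}H_t-\operatorname{Tr}(H_tD_{t+1}^\top D_t)=\tfrac12\|\Delta_tH_t^{1/2}\|^2 .$$
Expanding the quadratic $f_{\Omega_t}$ at $D_t$ proves (2).

Since $\|H_t\|\le1$, taking $\Lambda=H_t$ in (1) gives $r_t\le\|\Delta_tH_t\|\le\sqrt{2\delta_t}$.

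Let $\tilde c$ list the sorted magnitudes of $D_{t+1}^\top Y$ on $\Omega_t$. Sorting magnitudes is 1-Lipschitz, so $\|\tilde c-c_t\|\le\|P_{\Omega_t}(\Delta_t^\top Y)\|$. Also $c_{t+1}\ge\tilde c\ge0$ entrywise, so
$$\|c_{t+1}-\tilde c\|^2\le\|c_{t+1}\|^2-\|\tilde c\|^2=2g_t .$$
With (2), these two bounds give $\|c_{t+1}-c_t\|^2\le4\delta_t$.

Finally, $M_{t+1}=N_{t+1}D_{t+1}$, while $N_tD_{t+1}=M_t-D_{t+1}H_t\Delta_t^\top D_{t+1}$. Subtracting gives the last estimate. $\square$

**Lemma A.2 (integrability of the inverse slope).** *For each pattern, the function*
$$\psi_\Omega(v)=\min_{D\in\mathrm{St}}\big\{r_\Omega(D)^2+|f_\Omega(D)-v|\big\}$$
*satisfies $\int_0^{1/2}\psi_\Omega(v)^{-1/2}\,dv\le2(mk+2)6^{mk}$.*

**Proof.** Drop the subscript $\Omega$ and put $B=6^{mk}$. Let $h$ be the quartic polynomial on the right of (1). Define
$$\Theta(D,\Lambda,\nu)=D\Lambda-\nabla h(D)-\nu\nabla f(D)\in\mathbb R^{m\times k}$$
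for $D\in\mathrm{St}$, symmetric $\Lambda$ and real $\nu$. The domain is a manifold of dimension $mk+1$, and the entries of $\Theta$ have degree at most three.

Fix $\varepsilon>0$. By Sard's theorem there is a matrix $a$, with $|\langle a,D\rangle|\le\varepsilon$ on $\mathrm{St}$, that is a regular value of $\Theta$ and of its restrictions to $\nu=\pm1$. Then $\Gamma=\Theta^{-1}(a)$ is a smooth curve.

The points of $\Gamma$ with $\nu=1$ are nonsingular solutions of a square system. It consists of $k(k+1)/2\le mk$ quadratic equations and $mk$ equations of degree at most three. So there are at most $B$ such points, and likewise for $\nu=-1$.

The same count applies to every regular fiber of an entry of $D$ restricted to $\Gamma$. Each entry lies in $[-1,1]$, so the area formula gives
$$\int_\Gamma\|dD\|\le 2mkB .$$

For $v\in[0,1/2]$, let $D_v$ minimize $h+\langle a,\cdot\rangle+|f-v|$ on $\mathrm{St}$. Then
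$$h(D_v)+|f(D_v)-v|\le\psi(v)+2\varepsilon=:\psi_\varepsilon(v).$$
The first-order condition gives $(D_v,\Lambda,\nu)\in\Gamma$ for some $\Lambda$ and some $\nu\in[-1,1]$. Moreover $\nu=\pm1$ unless $f(D_v)=v$. We treat the two cases separately.

If $f(D_v)\ne v$, then $f(D_v)$ is one of at most $2B$ numbers $v_l\in[0,1/2]$, and $\psi_\varepsilon(v)\ge|v-v_l|$. Since $\int_0^{1/2}|v-v_l|^{-1/2}dv\le2$, these $v$ contribute at most $4B$ to the integral of $\psi_\varepsilon^{-1/2}$.

If $f(D_v)=v$, then $v\in f(\Gamma')$, where $\Gamma'$ is the closed subset of $\Gamma$ on which $h\le\psi_\varepsilon\circ f$. Along $\Gamma$ we have $|df|\le\sqrt h\,\|dD\|$. Therefore
$$\int_{f(\Gamma')}\psi_\varepsilon^{-1/2}\,dv\le\int_{\Gamma'}(\psi_\varepsilon\circ f)^{-1/2}\,|df|\le\int_\Gamma\|dD\|\le2mkB .$$

Add the two contributions and let $\varepsilon\downarrow0$, using monotone convergence. $\square$

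**Proof of Theorem 1.** For $v\in[f_t,f_{t+1}]$, testing with $D_t$ gives $\psi_{\Omega_t}(v)\le r_t^2+\delta_t\le3\delta_t$. Hence
$$\sqrt{\delta_t}\le\sqrt3\int_{f_t}^{f_{t+1}}\psi_{\Omega_t}(v)^{-1/2}\,dv .$$
These intervals have disjoint interiors, and there are $\binom ks^n$ patterns. Lemma A.2 therefore gives $\sum_t\sqrt{\delta_t}\le K$. The bound on $c_t$ follows from (3). In particular $c_t$ converges, which fixes the multiset of magnitudes in each column of a cluster code. This proves (a).

Part (b) follows from the first two terms of (2). Indeed, $H_t\succeq\sigma_{\min}(M_t)I$, and $S_{t+1}-S_t=P_{\Omega_t}(\Delta_t^\top Y)$ whenever $\Omega_{t+1}=\Omega_t$.

For (c), all feasible $D$ and $S$ satisfy
$$\Phi(D_t,S_t)\le\Phi(D_t,S),\qquad \Phi(D_t,S_t)-\delta_t\le\Phi(D_{t+1},S_t)\le\Phi(D,S_t).$$
Since $\delta_t\to0$, every cluster point is optimal in each block. The two negative partial gradients are then regular normals to the respective constraint sets. Their pair is a regular normal to the product set, so the point is critical. $\square$

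### A.3 Convergence Analysis for Generic Calibration

The matrix $N_\Omega$ has two roles. It is the derivative of the objective with respect to the whitening factor, up to multiplication by $L^\top$. At a critical point it also acts as a Lagrange multiplier. The first role gives an error bound for generic $G$, and the second turns that bound into a linear rate.

**Lemma A.3 (generic control of parameter derivatives).** *Let $\mathcal Z\subset\mathbb R^d$ be a compact smooth semialgebraic manifold and let $F$ be a polynomial on $\mathbb R^d\times\mathbb R^p$. For all $a$ outside a semialgebraic set with empty interior, there is $C_a$ such that*
$$\|\nabla_aF(z,a)\|\le C_a\big(|F(z,a)|+\|\operatorname{grad}_zF(z,a)\|\big)\qquad\text{for all }z\in\mathcal Z,$$
*where $\operatorname{grad}_z$ is the gradient along $\mathcal Z$.*

**Proof.** The set of $a$ for which no constant works is semialgebraic. Suppose it contains an open ball $U$. For $a\in U$ and $\tau\in(0,1)$, choose $z(a,\tau)\in\mathcal Z$ semialgebraically so that
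$$|F|+\|\operatorname{grad}_zF\|<\tau\|\nabla_aF\|\quad\text{at }(z(a,\tau),a). \tag{4}$$

By Puiseux's theorem, $\zeta(a,\tau)=z(a,\tau^q)$ and $\varphi(a,\tau)=F(\zeta(a,\tau),a)$ extend analytically to some $U'\times(-\tau_0,\tau_0)$. Either $\varphi\equiv0$, or $\varphi=\tau^l\varphi_1$ with $\varphi_1$ analytic and $\varphi_1(\cdot,0)\not\equiv0$. Fix $a\in U'$, with $\varphi_1(a,0)\ne0$ in the second case. In both cases $\|\nabla_a\varphi\|=O(|\varphi|)$ as $\tau\downarrow0$.

For $\tau>0$ the columns of $\partial_a\zeta$ are tangent to $\mathcal Z$, and they stay bounded as $\tau\downarrow0$. The chain rule gives
$$\nabla_aF=\nabla_a\varphi-(\partial_a\zeta)^\top\operatorname{grad}_zF=O\big(|F|+\|\operatorname{grad}_zF\|\big).$$
This contradicts (4), applied with $\tau^q$, when $\tau$ is small. $\square$

Call $Y$ *regular* if there is $C_0$ such that, for all patterns $\Omega,\Omega'$ and all $D,D'\in\mathrm{St}$,
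$$\|N_\Omega(D)-N_{\Omega'}(D')\|\le C_0\big(r_\Omega(D)+r_{\Omega'}(D')+|f_\Omega(D)-f_{\Omega'}(D')|\big). \tag{5}$$
Call $Y$ *strongly regular* if the same bound holds for $\|DS_\Omega(D)-D'S_{\Omega'}(D')\|$. Since $N_\Omega=Y(DS_\Omega)^\top$, strong regularity implies regularity. Both properties are invariant under scaling of $Y$ and under left multiplication by orthogonal matrices.

**Proposition A.4 (generic regularity).** *For every $W$ there is a nonzero polynomial $p_W$ such that $L^\top W$ is regular whenever $G=LL^\top\succ0$ and $p_W(G)\ne0$. All $Y$ outside a proper algebraic set are strongly regular.*

**Proof.** With $Y=L^\top W$, differentiation gives
$$L^\top\nabla_Lf_\Omega=L^\top WS_\Omega^\top D^\top=N_\Omega .$$
Apply Lemma A.3 on $\mathrm{St}\times\mathrm{St}$ to $F=f_\Omega(D)-f_{\Omega'}(D')$, with parameter $L\in\mathbb R^{m\times m}$. There are finitely many pairs of patterns. Hence the invertible $L$ for which (5) fails form a semialgebraic set with empty interior.

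By orthogonal invariance, regularity depends only on $G=LL^\top$. The set of bad $G$ is semialgebraic. If it had an interior point, so would its preimage under $L\mapsto LL^\top$. It therefore lies in the zero set of a nonzero polynomial.

For the second claim, use $Y$ itself as the parameter and note that $\nabla_Yf_\Omega=DS_\Omega$. $\square$

Let $\mathcal V$ be the finite set of all critical values of all the functions $f_\Omega$ on $\mathrm{St}$.

**Lemma A.5 (Łojasiewicz exponent one half).** *If $Y$ is regular, there is $\theta\in(0,1)$ such that*
$$r_\Omega(D)^2\ge2\theta\operatorname{dist}(f_\Omega(D),\mathcal V)\qquad\text{for all }\Omega\text{ and all }D\in\mathrm{St}.$$

**Proof.** Fix $v\in\mathcal V$, a pattern $\Omega^\circ$ and a critical point $D^\circ$ of $f_{\Omega^\circ}$ with value $v$. By (1), the matrix $N^\circ=N_{\Omega^\circ}(D^\circ)$ is symmetric. Its trace is $2v$.

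Take any $(\Omega,D)$, drop subscripts, and put $Q=I-DD^\top$. Then
$$2(f-v)=\sum_id_i^\top(A_i-N^\circ)d_i-\operatorname{Tr}(QN^\circ Q).$$
Because $Nd_i=A_id_i$ and $NQ=0$, we also have
$$(A_i-N^\circ)d_i=(N-N^\circ)d_i,\qquad N^\circ Q=-(N-N^\circ)Q .$$

A symmetric matrix $B$ with pseudoinverse $B^+$ satisfies $x^\top Bx=(Bx)^\top B^+(Bx)$. Let $b>0$ bound the spectral norms of the pseudoinverses of $N^\circ$ and of the finitely many matrices $A_i-N^\circ$, over all patterns. Apply this identity to each $d_i$ and to each column of $Q$:
$$2|f-v|\le b\big(\|(N-N^\circ)D\|^2+\|(N-N^\circ)Q\|^2\big)=b\|N-N^\circ\|^2 .$$

Now (5) gives $|f-v|\le bC_0^2(r^2+|f-v|^2)$. So $|f-v|\le2bC_0^2r^2$ whenever $|f-v|\le1/(2bC_0^2)$. This proves the claim when $f_\Omega(D)$ lies in a fixed open neighborhood of $\mathcal V$. Elsewhere $r_\Omega$ has a positive lower bound by compactness. $\square$

The next lemma recovers the code from the Procrustes matrix. It holds even though the map $S\mapsto YS^\top$ may have a large kernel.

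**Lemma A.6 (Procrustes matrices control codes).** *For every $Y$ there is $\kappa<\infty$ such that all consistent runs satisfy*
$$\|S_{t+1}-S_t\|\le\kappa\|M_{t+1}-M_t\|\qquad\text{for all }t.$$

**Proof.** The *type* of a step consists of the patterns $\Omega=\Omega_t$ and $\Omega'=\Omega_{t+1}$, together with the sign matrices $\sigma,\sigma'$ of $D_t^\top Y$ and $D_{t+1}^\top Y$. Here zero has sign $+1$. There are finitely many types, so it suffices to fix one that is realized by a consistent step $(D_t,D_{t+1})$.

Let $\mathcal C$ be the set of pairs $(X,X')$ of arbitrary $m\times k$ matrices with the following properties. The entrywise product $\sigma\circ X^\top Y$ is nonnegative, and in each column its entries on $\Omega$ are at least as large as its entries off $\Omega$. The same holds for the primed objects. Then $\mathcal C$ is a polyhedral cone that contains all steps of this type. Its linear image
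$$\mathcal E=\{S_{\Omega'}(X')-S_\Omega(X):(X,X')\in\mathcal C\}$$
is a polyhedral cone, hence closed. By compactness of its unit sphere, it is enough to show that $E\in\mathcal E$ and $YE^\top=0$ force $E=0$.

Let such an $E$ come from $(X,X')$. In column $j$, let $z,z'$ be the columns of $X^\top Y$ and $X'^\top Y$, and let $I,I'$ be the selected index sets. The contribution of this column to $0=\langle YE^\top,X'-X\rangle$ is $\langle z'_{I'}-z_I,\,z'-z\rangle$. Twice that quantity equals
$$\big(\|z'_{I'}\|^2-\|z'_I\|^2\big)+\big(\|z_I\|^2-\|z_{I'}\|^2\big)+\|(z'-z)_I\|^2+\|(z'-z)_{I'}\|^2 .$$
All four terms are nonnegative, so they vanish in every column. Thus $z=z'$ on $I\cup I'$, and $|z_i|$ takes a single value $\alpha_j\ge0$ on the symmetric difference $I\triangle I'$. Set $\alpha_j=0$ if $I=I'$. Column $j$ of $E$ is then
$$\alpha_j\Big(\sum_{i\in I'\setminus I}\sigma_{ij}e_i-\sum_{i\in I\setminus I'}\sigma_{ij}e_i\Big).$$
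When $\alpha_j>0$, we also have $\sigma_{ij}=\sigma'_{ij}$ for $i\in I\triangle I'$.

Now test $YE^\top=0$ against the actual dictionaries. For both $Z=D_t^\top Y$ and $Z=D_{t+1}^\top Y$,
$$0=\langle E,Z\rangle=\sum_j\alpha_j\Big(\sum_{i\in I'\setminus I}|Z_{ij}|-\sum_{i\in I\setminus I'}|Z_{ij}|\Big).$$
For the first choice of $Z$ every bracket is nonpositive, and for the second every bracket is nonnegative. If some $\alpha_j>0$, its bracket vanishes for both choices. All entries on $I\triangle I'$ are then tied both before and after the step, which contradicts consistency. Hence $E=0$. $\square$

**Proof of Theorem 2.** Take $p_W$ from Proposition A.4, so that $Y$ is regular.

*(a)* Lemmas A.1 and A.5 give
$$\delta_t\ge\theta\operatorname{dist}(f_t,\mathcal V).$$
Hence $f_\infty=\lim_t f_t$ belongs to $\mathcal V$, and eventually $\delta_t\ge\theta(f_\infty-f_t)$. With $\rho=\sqrt{1-\theta}$, this gives $\delta_t\le f_\infty-f_t=O(\rho^{2t})$.

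If $\delta_t\ge\varepsilon$, then $\operatorname{dist}(v,\mathcal V)+\varepsilon\le(2+1/\theta)\delta_t$ for all $v\in[f_t,f_{t+1}]$. Each such interval therefore contributes at least $(2+1/\theta)^{-1}$ to
$$\int_0^{1/2}\frac{dv}{\operatorname{dist}(v,\mathcal V)+\varepsilon}\le2|\mathcal V|\log(1+1/\varepsilon).$$
This bounds their number.

*(b)* Lemma A.6, together with (3) and (5), gives a constant $C_1$, independent of the run, with
$$\|N_{t+1}-N_t\|+\|S_{t+1}-S_t\|\le C_1\big(\sqrt{\delta_t}+\sqrt{\delta_{t+1}}\big).$$
The right side is $O(\rho^t)$ by (a), and its sum is at most $2C_1K$ by Theorem 1. This proves (b). It also shows that $N_t$ converges at rate $O(\rho^t)$.

*(c)* Criticality is Theorem 1(c). Define the linear map
$$T(X)=\big(XS^\star Y^\top,\ P_{\operatorname{supp}S^\star}(X^\top Y)\big),$$
whose kernel is $\mathcal U(S^\star)$. For large $t$ we have $\operatorname{supp}S^\star\subset\Omega_t$, so
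$$T(D_t)=\big(N_t^\top+D_t(S^\star-S_t)Y^\top,\ P_{\operatorname{supp}S^\star}S_t\big).$$
This converges at rate $O(\rho^t)$, and its limit must be $T(D^\star)$. Since $\operatorname{dist}(X,\ker T)=O(\|T(X)\|)$, the distance bound follows.

If $\limsup_t\sigma_{\min}(M_t)>0$, then $YS^{\star\top}=\lim_tM_t$ has rank $k$, so the first component of $T$ is injective. Under the spanning condition the second component is injective. In either case $\mathcal U(S^\star)=\{0\}$.

*(d)* If $W$ has full column rank, then $\Delta S^\star Y^\top=0$ implies $\Delta S^\star=0$. So (b) and (c) give $D_tS_t=D^\star S^\star+O(\rho^t)$.

For the final assertion, fix $G$. The map $W\mapsto L^\top W$ is a linear isomorphism, so $Y$ is strongly regular for all $W$ outside a proper algebraic set. The proofs of (a)–(c) then apply. Strong regularity also gives
$$\|D_{t+1}S_{t+1}-D_tS_t\|=O(r_t+r_{t+1}+\delta_t)=O(\rho^t).\qquad\square$$

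### A.4 Construction of Long Runs

**Proof of Proposition 3.** We build a long curve of dictionaries with equal objective value, and then tilt the objective slightly along it. Take $G=I$.

*The curve.* Consider the $3q$ equations
$$u_l=x_{l-1},\qquad v_l=x_{l-1},\qquad x_l=2u_lv_l-1\qquad(1\le l\le q). \tag{6}$$
Assign the variable $x_0$ to atom 1. For each $l$, assign $u_l$ to a new atom and $(v_l,x_l)$ to another. The equations say that the following pairs of vectors in $\mathbb R^2$ are orthogonal:
$$(u_l,1)\perp(1,-x_{l-1}),\qquad (v_l,1)\perp(1,-x_{l-1}),\qquad (u_l,1)\perp(2v_l,-1-x_l).$$
In each pair, each vector belongs to a single atom. Different equations involve different pairs of atoms.

Write $\mathbb R^m=\mathbb R^k\oplus(\mathbb R^2)^{3q}$, with one plane per equation. For atom $i$ with variables $\xi$, let $\alpha_i(\xi)$ carry that atom's vectors in the planes of its equations, and zeros elsewhere. The map $\alpha_i$ is affine and injective. Its norm is at most 4 when the variables lie in $[-1,1]$.

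Let $d_i(\xi)$ be the normalization of $e_i+\alpha_i(\xi)/40$. Let $E_i$ be the span of all the vectors $d_i(\xi)$, which has dimension 2 or 3. The atoms are orthonormal exactly when (6) holds. This defines a smooth curve $D(x)$ in $\mathrm{St}$, parametrized by $x=x_0$. For $|x|\le1$, all variables lie in $[-1,1]$ and $\|d_i-e_i\|\le0.1$.

*The weights.* For each $i$, take as columns of $W$ an orthonormal basis of $E_i$ whose members all have inner product $(\dim E_i)^{-1/2}$ with $d_i(0)$. Add one more column $\sqrt\varepsilon\,d_1(1)$, where $0<\varepsilon<1$. Then $n=5q+3$ and $\|Y\|^2\le n$.

At $D(x)$ with $|x|\le1$, each normalized column has coefficient at least $3^{-1/2}-0.2$ on its own atom, and at most $0.1$ in magnitude on any other. So on a neighborhood of this arc, independent of $\varepsilon$, the selected pattern is constant and
$$2f=k-R+\varepsilon\chi,\qquad R(D)=\sum_i\operatorname{dist}(d_i,E_i)^2,\qquad \chi(D)=\langle d_1,d_1(1)\rangle^2 .$$
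The function $\chi(D(x))$ has positive derivative for $|x|\le3/4$, because $d_1(x)$ moves along a great circle toward $d_1(1)$.

*Absence of critical points.* At $D(x)$, the kernel of the Hessian of $R$ consists of the tangent vectors whose $i$-th column lies in $E_i$ for every $i$. These correspond to solutions of the linearization of (6), which are determined by the variation of $x_0$. The kernel is therefore the tangent line of the curve.

Use tubular coordinates $(x,\nu)$ on a thin compact tube $\mathcal T=\{|x|\le3/4,\ \|\nu\|\le\nu_0\}$. On it, for some $c>0$,
$$R\ge c\|\nu\|^2,\qquad \|\partial_\nu R\|\ge c\|\nu\|,\qquad \partial_xR=O(\|\nu\|^2),\qquad \partial_x\chi\ge c .$$
At a critical point of $f$ in $\mathcal T$, the $\nu$-equation would give $\|\nu\|=O(\varepsilon)$. The $x$-equation would then give $c\varepsilon=O(\varepsilon^2)$. So for small $\varepsilon$ there is no critical point in $\mathcal T$.

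*The run.* Start at $D_0=D(0)$. While the run stays in $\mathcal T$, monotonicity of $f$ gives
$$0\le R(D_t)\le\varepsilon\big(\chi(D_t)-\chi(D_0)\big).$$
Hence the $\nu$-coordinate of $D_t$ is $O(\sqrt\varepsilon)$, and its $x$-coordinate is at least $-O(\sqrt\varepsilon)$.

Also $\|M_t-D_t\|\le\sqrt{R(D_t)}+\varepsilon$, and $D_{t+1}$ is a nearest point of $\mathrm{St}$ to $M_t$. Thus $\|\Delta_t\|=O(\sqrt\varepsilon)$ and $\sigma_{\min}(M_t)\ge1/2$. By (2), $\sqrt{\delta_t}\ge\|\Delta_t\|/2$.

Since $r_t\to0$, the run must leave $\mathcal T$, and it can do so only through the end $x=3/4$. Before leaving, it passes within $O(\sqrt\varepsilon)$ of the points $D(x)$, $0\le x\le2^{-1/2}$, in increasing order of $x$.

For $x=\cos\phi$, equations (6) give $x_q=\cos(2^q\phi)$. As $\phi$ decreases from $\pi/2$ to $\pi/4$, this variable travels between $-1$ and $1$ exactly $2^{q-2}$ times. For small $\varepsilon$, each passage moves the atom that carries $x_q$ by at least $1/40$. Therefore $\sum_t\sqrt{\delta_t}\ge2^{q-2}/80=2^q/320$. $\square$

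**Discussion.** In [1], conditions (S) and (R) supply a sufficient-descent inequality for both blocks at once. Lemma A.2 shows that summability of $\sqrt{\delta_t}$ needs no such inequality. For generic calibration, (5) and Lemma A.6 then recover a descent inequality for the codes that remains valid across support changes and rank drops.
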